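# Explanation-Augmented SVM: a Counting Approach to the Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound of Sun and DeJong (2005) for Explanation-Augmented Support Vector Machines (EA-SVM). The statement needs a correction: it is false as printed for classifiers chosen after seeing the data, because the original proof applies the parallel constraints to unseen examples. We prove the bound, with its original constants, under that tacit assumption. We also prove it when the constraints hold only approximately on average, and with no added assumption when error is measured on explained examples. The proof is one perceptron count followed by one symmetry argument.

## 1. Introduction

An explanation tells a learner which features of an example matter. Deleting the other features can shrink the data considerably, and a margin bound ought to benefit from the smaller radius.

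Sun and DeJong (2005) make this precise in their main result, Theorem 4. Their proof has three layers. They embed the examples in an expanded space, following Shawe-Taylor and Cristianini (2002). They bound a fat-shattering dimension there, using Bartlett and Shawe-Taylor (1999). They then invoke a theorem of Shawe-Taylor et al. (1998), which rests on a double-sample argument and the covering theorem of Alon et al. (1997).

Two kinds of agreement with explanations should be distinguished. *Training agreement* means that the classifier treats each training example like its explained version. *Population agreement* means that it also does so on new examples. The printed theorem measures the first, while its proof uses the second. We show that the first alone is insufficient, so we do not prove the literal statement for learned classifiers.

Our main contribution is a proof of the corrected theorem that needs none of the three layers and relies on no cited result. If a classifier often fails, then a few fresh examples have a fair chance of all being failures. But a perceptron can describe any such set of failures by naming a small number of examples. Hence there are few such sets, and by symmetry the fresh examples are unlikely to form one.

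The symmetry step appears in Hanneke and Kontorovich (2026), the closest earlier argument. Counting by means of the perceptron appears in Zhang (2002). What we add is a count that handles the soft constraints, the bias and the sample-dependent radius together.

## 2. Explanation-Augmented Classification

An *example* is a triple $(x,v,y)$. The input $x$ and its explained version $v$ lie in a separable real Hilbert space, and $y\in\{-1,1\}$. In applications $v$ is obtained by setting some features of $x$ to zero, but our upper bounds do not need this. The training set $S$ consists of $m$ independent examples from a distribution $P$. Logarithms are to base 2, and $0<\delta<1$.

For a classifier $f(x)=u\cdot x+b$ with $\|u\|=1$, we write

$$\mathrm{err}_X=P\big(yf(x)\le0\big),\qquad \mathrm{err}_V=P\big(yf(v)\le0\big).$$

It has *margin* $\gamma>0$ on $S$ if $y_if(x_i)\ge\gamma$ for all $i$. Let $R_V$ be the radius of a ball containing $v_1,\dots,v_m$. Both its center and its radius may depend on $S$.

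### 2.1 Perfect Explanations

The *parallel constraints* require $f(x_i)=f(v_i)$ for all $i$. The hard-constraint EA-SVM solves:

$$\text{minimize } \|w\|^2\quad\text{subject to}\quad y_i(w\cdot x_i+b)\ge1,\quad w\cdot x_i=w\cdot v_i,\quad\forall i.$$

For classifiers with margin $\gamma$ that satisfy the parallel constraints, Sun and DeJong's Theorem 3 asserts that, with probability $1-\delta$, the error is at most

$$\varepsilon(m,h,\delta)=\frac2m\left(h\log\frac{8em}{h}\,\log(32m)+\log\frac{8m}{\delta}\right),$$

where $h=\lfloor 64.5R_V^2/\gamma^2\rfloor\le em$. For $h=0$ we read the first summand as zero.

### 2.2 Imperfect Explanations

In general the constraints are violated by amounts $d_i=u\cdot(x_i-v_i)$. Put $D^2=\sum_i d_i^2$. For fixed $\Delta>0$ and $b$, their Theorem 4 asserts the same bound with

$$h=\left\lfloor\frac{64.5\,(R_V^2+\Delta^2)(1+D^2/\Delta^2)}{\gamma^2}\right\rfloor\le em.\tag{1}$$

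### 2.3 Interpreting the Bound

If $f$ is fixed before $S$ is drawn, these assertions are immediate. A classifier with error above $t=2\log(1/\delta)/m$ is consistent with $S$ with probability at most $e^{-tm}\le\delta$, and $\varepsilon\ge t$.

To apply to a learner, the bound must hold for all classifiers simultaneously. Here the original proof has a gap. Its fat-shattering step (their Theorem 2) uses $f(x)=f(v)$ at arbitrary inputs. The expanded space repairs violations on the training set, but leaves $u\cdot(x-v)$ unchanged whenever $v$ is new. The proof thus tacitly assumes the constraints outside $S$. This is condition (i) of our Theorem 3.

## 3. A Formal Analysis

We need two definitions. For an integer $h\ge0$, a classifier $(u,b,\gamma)$ has *level* $h$ on $S$ if it has margin $\gamma$ on $S$ and

$$64(R_V+D)^2/\gamma^2<h+1.$$

It is *weak* on an example $(x,v,y)$ if $yf(v)\le\gamma/2$.

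### 3.1 Counting with the Perceptron

Fix $h$, and fix $n=m+k$ examples indexed by $1,\dots,n$. Call a $k$-element set $G\subseteq\{2,\dots,n\}$ *exposed* if some classifier has level $h$ on the other $m$ examples and is weak on every example in $G$.

**Theorem 1 *Number of exposed sets.*** At most $n^{2h+2}$ sets are exposed.

**Proof:** Let $(u,b,\gamma)$ expose $G$, and let $S$ be the complement of $G$, so $1\in S$. Choose $a\in S$ with $v_a$ farthest from $v_1$. The closed ball $B$ with center $v_1$ and radius $\|v_a-v_1\|\le2R_V$ contains $v_i$ for every $i\in S$.

Start with $w=0$, and declare each index $i$ with $v_i\in B$ *active*. Repeat the following step as long as possible:

> Find active $i\in S$ and $j\in G$ with $y_i=y_j$ such that $z=y_i(v_i-v_j)$ satisfies $w\cdot z\le0$. Add $z$ to $w$, and make $i$ and $j$ inactive.

Each step increases $\|w\|^2$ by at most $\|z\|^2\le(4R_V)^2$. It changes $u\cdot w$ by

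$$u\cdot z=y_if(v_i)-y_jf(v_j)\ge\gamma/2-|d_i|.$$

No index is used twice, so after $T$ steps the Cauchy–Schwarz inequality gives

$$T\gamma/2-D\sqrt T\;\le\;u\cdot w\;\le\;\|w\|\;\le\;4R_V\sqrt T.$$

Hence $T\le64(R_V+D)^2/\gamma^2$, and so $T\le h$.

Record three things: the index $a$, the list of pairs $(i,j)$ padded to length $h$ with $(1,1)$, and the number of positive labels in $G$. There are at most $n\cdot n^{2h}\cdot(k+1)\le n^{2h+2}$ records.

It remains to recover $G$ from its record. The record determines $B$, the final $w$, and the inactive indices. The inactive members of $G$ are those outside $B$ and the second entries of the genuine pairs. For each label $y$, we therefore know how many active indices with that label belong to $G$. These are the ones with the smallest values of $y\,w\cdot v$. Indeed, the procedure has stopped, so $y\,w\cdot v_j<y\,w\cdot v_i$ for all active $j\in G$ and $i\in S$ with label $y$. □

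### 3.2 From Counting to Generalization

The events below are projections of Borel sets, so they are measurable for the completed product measure.

**Theorem 2 *Probability of a weak example.*** With probability at least $1-\delta$, for every $h\ge0$, every classifier of level $h$ on $S$ satisfies

$$P\big(yf(v)\le\gamma/2\big)\;\le\;\varepsilon_h:=\frac{(2h+2)\log(4m)+\log(2/\delta)}{m}.$$

**Proof:** Let $p_h$ be the probability that some classifier of level $h$ violates the inequality. If $\varepsilon_h\ge1$, then $p_h=0$. Otherwise put $k=\lfloor m\varepsilon_h\rfloor$, so $1\le k<m$. Append $k$ fresh examples to $S$, making $n=m+k$ in all.

Given any $S$ with a violating classifier, that classifier is weak on all the fresh examples with probability at least $(k/m)^k$. In that case the last $k$ indices form an exposed set. On the other hand, all $k$-element subsets of $\{2,\dots,n\}$ are equally likely to be exposed. Theorem 1 therefore gives

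$$p_h\left(\frac km\right)^k\le\frac{n^{2h+2}}{\binom{n-1}{k}}\le(2m)^{2h+2}\,\frac{k!}{m^k}.$$

We have $k!/k^k\le2^{1-k}$, by induction from $(1+1/k)^k\ge2$. Thus

$$p_h\le(2m)^{2h+2}\,2^{2-m\varepsilon_h}=\frac{2\delta}{4^{h+1}}.$$

Summing over $h\ge0$ gives at most $2\delta/3$. □

### 3.3 EA-SVM with Hard and Soft Constraints

Only a comparison of formulas remains. To measure population agreement, define

$$\bar D^2=m\,\mathbb E\big[(u\cdot(x-v))^2\big],\qquad \eta=P\big(yf(x)\le0\ \text{ and }\ |u\cdot(x-v)|>\gamma/2\big).$$

Thus $\bar D^2$ is the expected value of $D^2$ on a fresh training set, with $u$ held fixed.

**Theorem 3 *Generalization error bound with hard or soft constraints.*** With probability at least $1-\delta$, the following hold simultaneously for all $\gamma,\Delta>0$ and all $(u,b)$ with $\|u\|=1$ and margin $\gamma$ on $S$, where $h\le em$ is given by (1).

**(a)** $\mathrm{err}_V\le\varepsilon(m,h,\delta)$ and $\mathrm{err}_X\le\varepsilon(m,h,\delta)+\eta$.

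**(b)** $\mathrm{err}_X\le\varepsilon(m,h,\delta)$ if either of these conditions holds:

- (i) $f(x)=f(v)$ for almost every example outside $S$;
- (ii) $\bar D\le4(R_V+D)$.

When $D=0$, one may instead take $h=\lfloor64.5R_V^2/\gamma^2\rfloor\le em$.

**Proof:** By Cauchy–Schwarz, $(R_V+D)^2\le(R_V^2+\Delta^2)(1+D^2/\Delta^2)$. So with either choice of $h$ the classifier has level $h$, and Theorem 2 applies. If $yf(x)\le0$, then either the classifier is weak on the example or $|u\cdot(x-v)|>\gamma/2$. Hence

$$\mathrm{err}_V\le\varepsilon_h,\qquad\mathrm{err}_X\le\varepsilon_h+\eta.$$

Since $h\le em$, we have $h\log(8em/h)\ge3h$, and so

$$m\,\varepsilon(m,h,\delta)\;\ge\;6h\log(32m)+2\log(8m/\delta)\;\ge\;m\varepsilon_h+h+1.$$

This proves (a) and reduces (b) to showing $\eta\le(h+1)/m$. Under (i) we have $\eta=0$, because the examples in $S$ are correctly classified. Under (ii), Markov's inequality gives

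$$\eta\le\frac{4\bar D^2}{m\gamma^2}\le\frac{64(R_V+D)^2}{m\gamma^2}<\frac{h+1}{m}.\qquad\square$$

Neither $b$ nor $\Delta$ has to be fixed in advance. The proof also saves a logarithmic factor, since $\varepsilon_h$ has one where $\varepsilon$ has a product of two. Such rates are already known for ordinary margin classifiers; see Larsen and Schalburg (2025).

### 3.4 More on Earlier Proofs

Hanneke and Kontorovich (2026) use the symmetry step of Theorem 2, which they call a factorial ghost identity, to analyze the SVM without bias. They count sets through the optimality conditions and an entropy induction, and treat the radius in a separate lemma. Their bound for the SVM solution has no $\log m$ factor and is sharper in order than ours. The present bound allows a logarithm, so the much shorter count in Theorem 1 suffices.

Our estimate of $T$ is the argument of Novikoff (1962), in the one-pass form of Freund and Schapire (1999); see also Mohri and Rostamizadeh (2013). Taking differences to cancel a bias and naming a farthest point to specify a ball are standard devices.

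There are other routes to margin bounds of this order. Zhang (2002) builds covers with the perceptron, to be used with a covering-number generalization theorem. Langford and Shawe-Taylor (2003) and McAllester (2003) combine the PAC-Bayes theorem with Gaussian tail estimates. Besides those tools, both routes would need further steps here for the violations $d_i$, an unrestricted bias, and a ball that depends on the sample. Direct perceptron compression (Graepel et al., 2001; Moran et al., 2018) is very short, but it bounds the error of the perceptron's own output rather than that of every large-margin classifier.

## 4. Two Examples

**Example 1: Is Training Agreement Enough?**

It is not, even for the classifier that the EA-SVM returns.

**Theorem 4 *Failure of the bound without population agreement.*** For every $m$ there is a distribution such that every training set admits a classifier with $b=0$, margin $\gamma=1/2$, $R_V=1$ and $D=0$, but with $\mathrm{err}_X\ge1-1/m$. With probability at least $1-4(3/4)^m$, this classifier is the normalized hard-constraint EA-SVM solution.

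**Proof:** Take coordinate vectors $e_1,e_2,g_1,\dots,g_{m^2}$ and put $M=\sqrt{2m}$. Draw $y\in\{-1,1\}$, $s\in\{1,2\}$ and $j\in\{1,\dots,m^2\}$ uniformly and independently. Set

$$x=y\,(e_s-2e_{3-s}+Mg_j),\qquad v=y\,e_s.$$

Both $y$ and $v$ are functions of $x$, and $v$ keeps a single feature of $x$. Let $J$ be the set of values of $j$ seen in training, and let

$$w=e_1+e_2+\frac2M\sum_{j\in J}g_j.$$

Then $\|w\|\le2$, and $y_i\,w\cdot x_i=y_i\,w\cdot v_i=1$ for every training example. So $u=w/\|w\|$ has margin $1/2$ and $D=0$. But $y\,w\cdot x=-1$ whenever $j\notin J$, which has probability at least $1-1/m$.

With probability at least $1-4(3/4)^m$, all four pairs $(y,s)$ occur in training. Any feasible $(w',b')$ then has $w'\cdot e_s\ge1+|b'|$ for both values of $s$. The parallel constraints in turn force $w'\cdot g_j\ge2/M$ for all $j\in J$. Hence $(w,0)$ is the unique minimizer. □

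For any fixed $\Delta$, the value of $h$ here does not depend on $m$. The printed bound therefore tends to zero while the error tends to one. For instance, $\Delta=1$, $m=10^7$ and $\delta=0.01$ give $h=516$ and $\varepsilon<0.06$. The same example refutes the hard-constraint bound, where $h=258$.

**Example 2: Can Population Agreement Be Automatic?**

Suppose that every explanation keeps the same features, so $v=\Pi x$ for a fixed orthogonal projection $\Pi$. If $(w,b)$ is feasible for the hard-constraint EA-SVM, then so is $(\Pi w,b)$, because

$$\Pi w\cdot x_i=\Pi w\cdot v_i=w\cdot v_i=w\cdot x_i.$$

The minimum-norm solution therefore satisfies $w=\Pi w$, and $w\cdot(x-v)=0$ for every $x$. Condition (i) holds, so the bound applies to this solution exactly as printed.

## 5. Conclusion

The EA-SVM bound follows from counting the sets on which a large-margin classifier can be weak. Updating on pairs with equal labels cancels the bias, using each example once accounts for the soft constraints, and one extra index records the radius. The resulting bound always holds for explained examples. For original inputs it holds with Sun and DeJong's constants when the classifier also respects the explanations on new data, exactly or on average. Some condition of this kind is necessary.

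## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44(4): 615–631.

Bartlett, P., & Shawe-Taylor, J. (1999). Generalization performance of support vector machines and other pattern classifiers. *Advances in Kernel Methods: Support Vector Learning*, 43–54.

Freund, Y., & Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning* 37(3): 277–296.

Graepel, T., Herbrich, R., & Williamson, R. C. (2001). From margin to sparsity. *NIPS 2000*.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Langford, J., & Shawe-Taylor, J. (2003). PAC-Bayes & margins. *NIPS 2002*.

Larsen, K. G., & Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

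McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. *16th Annual Conference on Learning Theory*, 203–215.

Mohri, M., & Rostamizadeh, A. (2013). Perceptron mistake bounds. arXiv:1305.0208.

Moran, S., Nachum, I., Panasoff, I., & Yehudayoff, A. (2018). On the perceptron's compression. arXiv:1806.05403.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata* 12: 615–622.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., & Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory* 44(5): 1926–1940.

Shawe-Taylor, J., & Cristianini, N. (2002). On the generalization of soft margin algorithms. *IEEE Transactions on Information Theory* 48(10): 2721–2735.

Sun, Q., & DeJong, G. (2005). Explanation-Augmented SVM: an approach to incorporating domain knowledge into SVM learning. *22nd International Conference on Machine Learning*.

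Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research* 2: 527–550.
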